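\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\og}{\overline{g}}
\newcommand{\ug}{\underline{g}}
\newcommand{\z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}{\mathbb{A}}

\begin{document}

\title{Brudno's relation for quantum dynamical systems}
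\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benatti, Khabbazi Oskouei and Shafiei Deh Abad related Gacs complexity to the
entropy density for the shift on a quantum spin chain with an ergodic, faithful
and semi-computable state. We prove a Brudno relation for every automorphism of
a separable, unital, nuclear $C^*$-algebra and every ergodic state. From Gacs
complexity we construct upper and lower complexity rates for the trajectory of
a single state. In any decomposition of the ergodic state, these rates are
almost everywhere at most the Connes--Narnhofer--Thirring dynamical entropy,
and suitable decompositions into pure states come arbitrarily close to it. If
the dynamics is asymptotically abelian, there is a decomposition into pure
states whose upper rate equals the dynamical entropy almost everywhere. For the
shift on an ergodic spin chain we also remove faithfulness and
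semi-computability from the earlier theorem, and give a formula for the
difference between the entropy density and the dynamical entropy.
\end{abstract}

\section{Introduction}

The Kolmogorov--Sinai entropy is a property of a statistical ensemble, while
algorithmic complexity is a property of one trajectory. Brudno's
theorem~\cite{Brudno}, completed for lower limits by White~\cite{White}, says
that in an ergodic system the two agree: almost every trajectory needs, per unit
of time, as many bits of description as the dynamical entropy. The theorem
applies to any continuous dynamics on a compact metric space, and neither the
dynamics nor the invariant measure has to be computable.

The quantum versions in the literature have a narrower scope. Benatti, Kr\"uger,
M\"uller, Siegmund-Schultze and Szko\l a~\cite{BKMSS} showed that typical
vectors of an ergodic spin chain have qubit complexity rate equal to the entropy
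density. Benatti, Khabbazi Oskouei and Shafiei Deh Abad~\cite{FSA,BKS} studied
the complexity of Gacs~\cite{Gacs}. The main theorem of~\cite{BKS} gives the
same rate for the Gacs complexity of typical vectors, provided that the ergodic
state is faithful and semi-computable.

These results concern a single dynamics, the shift, and the quantity they
recover is the entropy density. To read them as statements about the dynamical
entropy of Connes, Narnhofer and Thirring (CNT)~\cite{CNT}, one must know that
the two entropies coincide, for which~\cite{BKS} appeals to rapid clustering.
For other dynamics there is a more basic obstacle. Observables at different
times do not commute, so an evolution does not produce a string of qubits whose
complexity could be measured.

In this work we overcome that obstacle. A state observed at successive times
through a finite-dimensional channel yields a word of density matrices. We
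describe such a word by one quantum state from which any chosen letter can be
extracted. The cost of the description is its Gacs complexity in excess of its
von Neumann entropy, plus the length of the extraction program. This defines
upper and lower complexity rates, which on classical sequences are the usual
Kolmogorov complexity rates (Proposition~\ref{prop:classical}).

The main result, Theorem~\ref{thm:main}, holds for every automorphism of a
separable, unital, nuclear $C^*$-algebra and every ergodic state $\omega$.
However $\omega$ is written as a mixture, almost every component has complexity
rates at most the CNT entropy, and mixtures of pure states approach this value.
For asymptotically abelian dynamics, one such mixture attains it with the upper
rate. No computability, faithfulness or rapid clustering is assumed. Arbitrary
time evolutions of spin lattices and automorphisms of fermion algebras or
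non-commutative tori fall under the general statement. Finally,
Theorem~\ref{thm:chain} returns to the shift. It contains the main theorem
of~\cite{BKS}, for all ergodic states and both Gacs complexities, and expresses
the difference between the rate found there and the dynamical entropy.

Two earlier ideas are essential. One is the description of the CNT entropy by
couplings with classical processes, due to Sauvageot and Thouvenot~\cite{ST}.
The other is Nayak's bound for quantum random access codes~\cite{Nayak}, of which
our counting lemma is a variant. Connections between quantum dynamical entropies
and the transmission of classical information were considered
in~\cite{Ben,Alicki}.

\section{Quantum Dynamical Systems, Dynamical Entropy and Trajectories}

Throughout, $\A$ is a separable, unital, nuclear $C^*$-algebra, $\Theta$ is an
automorphism of $\A$, and $\omega$ is a $\Theta$-invariant state. The state is
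\textit{ergodic} if it is extremal among invariant states. The dynamics is
\textit{asymptotically abelian} if $\|[\Theta^j(a),a']\|\to0$ as $j\to\infty$ for
all $a,a'\in\A$. We write $\av_n=\frac1n\sum_{j=0}^{n-1}\Theta^j$, and use the
same symbol for the averages of other automorphisms. Logarithms are in base $2$.

A \textit{channel} is a unital completely positive map $\gamma:M_d\to\A$, where
$M_d$ is the algebra of $d\times d$ matrices. For a state $\psi$ on $\A$, we
identify $\psi\circ\gamma$ with its density matrix. Nuclearity means that the
identity of $\A$ is a pointwise norm limit of maps $\beta\circ\alpha$, with
$\alpha:\A\to M_N$ and $\beta:M_N\to\A$ unital and completely positive.

\subsection{Connes--Narnhofer--Thirring Dynamical Entropy}

Let $S(\sigma)=-\Tr\sigma\log\sigma$ and
$S(\sigma\|\tau)=\Tr\sigma(\log\sigma-\log\tau)$. The latter is non-negative when
$\sigma$ is a density matrix and $\Tr\tau\le1$. An \textit{ensemble} is a finite
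family $\{p_y,\sigma_y\}_{y\in Y}$ of probabilities and density matrices of a
system $Q$. With $\bar\sigma=\sum_yp_y\sigma_y$ and $H$ the Shannon entropy, its
Holevo information and conditional entropy are
$$
\chi=S(\bar\sigma)-\sum_yp_yS(\sigma_y)\ ,\qquad S(Y|Q)=H(p)-\chi\ .
$$
For every positive definite $\tau$,
\begin{equation}
\label{eq:donald}
\sum_yp_y\,S(\sigma_y\|\tau)=\chi+S(\bar\sigma\|\tau)\ .
\end{equation}
We use the following standard consequences of strong subadditivity~\cite{OP}.
Relative entropy does not increase under quantum operations, that is, completely
positive trace-preserving maps. The conditional entropy is a continuous concave
function of $\bigoplus_yp_y\sigma_y$, does not decrease when a quantum operation
acts on $Q$, and satisfies $S(Y_0\cdots Y_{n-1}|Q)\le\sum_jS(Y_j|Q)$.

For a finite alphabet $Y$, let $\theta$ be the shift $(\theta\by)_j=y_{j+1}$ on
$Y^\z$, and let $\by^{(n)}=y_0\cdots y_{n-1}$. The algebra
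$\B=C(Y^\z)\otimes\A$ of continuous $\A$-valued functions carries the
automorphism
$$
(\widetilde\Theta b)(\by)=\Theta\big(b(\theta\by)\big)\ .
$$
A \textit{coupling} is a $\widetilde\Theta$-invariant state $\Phi$ on $\B$ that
restricts to $\omega$ on $\A$. Its restriction to $C(Y^\z)$ is a stationary
measure $\nu_\Phi$, with Shannon entropy rate $h(\nu_\Phi)$. Write
$\Phi(\one_{\{y_0=y\}}\otimes a)=p_y\,\omega_y(a)$ with states $\omega_y$, and let
$S_\Phi(Y|\gamma)$ be the conditional entropy of
$\{p_y,\omega_y\circ\gamma\}$. We need two known facts about the CNT entropy
$h_\omega(\Theta)\in[0,\infty]$.

\begin{thm}[\cite{CNT,ST}; see also {\cite[Chapters 3 and 5]{NS}}]
\label{thm:ST}
One has $h_\omega(\Theta^k)=k\,h_\omega(\Theta)$ for $k\ge1$, and
\begin{equation}
\label{eq:ST}
h_\omega(\Theta)=\sup_{Y,\Phi,\gamma}\Big(h(\nu_\Phi)-S_\Phi(Y|\gamma)\Big)\ .
\end{equation}
\end{thm}

\begin{rem}
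The usual form of~\eqref{eq:ST} is the supremum of
$h(\nu_\Phi)-H(p)+\sum_yp_yS(\omega_y\|\omega)$, with the relative entropy of
states on $\A$. The two forms agree, because the last sum is the supremum over
$\gamma$ of $\sum_yp_yS(\omega_y\circ\gamma\|\omega\circ\gamma)$. This follows from
monotonicity and weak$^*$ lower semicontinuity of the relative entropy, applied
to the maps $\beta\circ\alpha$ above.
\qed
\end{rem}

\subsection{Trajectories and Decompositions}

As phase space we take the set $\X$ of all states on $\A$. It is compact and
metrizable in the weak$^*$ topology, and $T\psi=\psi\circ\Theta$ is a
homeomorphism. A state $\psi$ is \textit{generic} for $\omega$ if
$\psi(\av_na)\to\omega(a)$ for all $a\in\A$.

\begin{defn}
A \textit{decomposition} of $\omega$ is a Borel probability measure $\lambda$ on
$\X$ such that $\omega=\int\psi\,d\lambda(\psi)$. It is \textit{pure} if almost
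every $\psi$ is a pure state. It is \textit{$T$-ergodic} if it is invariant and
ergodic under $T$.
\end{defn}

Pure decompositions exist by Choquet's theorem~\cite[Section 4.1]{BR}. If $\A$ is
commutative there is only one, namely the measure that represents $\omega$. In
general there are many, and they need not be $T$-invariant. Nevertheless,
Birkhoff's theorem has the following counterpart.

\begin{lem}
\label{lem:generic}
If $\omega$ is ergodic and $\lambda$ is any decomposition of $\omega$, then
$\lambda$-almost every state is generic for $\omega$.
\end{lem}

\begin{proof}
We use Lance's theorem~\cite{Lance}. Suppose that an automorphism of a von Neumann
algebra preserves a faithful normal state, and let $E$ be the normal,
state-preserving conditional expectation onto its fixed points. Then, for each
$x$ and $\epsilon>0$, there is a projection $e$ of probability at least
$1-\epsilon$ with $\|(\av_nx-Ex)e\|\to0$.

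Let $\pi$ be the GNS representation of $\omega$. Extend $\omega$ and $\Theta$ to
$\mathcal N=\pi(\A)''$, and let $q\in\mathcal N$ be the support of $\omega$. Then
$q$ is invariant and $\omega$ is faithful on $q\mathcal Nq$. The fixed points in
$q\mathcal Nq$ are scalars. Otherwise the faithful restriction of $\omega$ to them
would be a mixture of two distinct normal states, and composing these with
$a\mapsto E(q\pi(a)q)$ would contradict ergodicity.

For $0\le u\in L^\infty(\lambda)$, the functional $\int u(\psi)\psi\,d\lambda$ is
dominated by $\|u\|_\infty\,\omega$. It therefore extends to a normal functional
supported under $q$. By density we obtain a positive contraction
$L^1(\lambda)\to\mathcal N_*$. Its adjoint $\Gamma:\mathcal N\to L^\infty(\lambda)$
is positive and unital, and
$$
\Gamma(\pi(a))(\psi)=\psi(a)\ ,\qquad \Gamma(x)=\Gamma(qxq)\ ,\qquad
\int\Gamma(x)\,d\lambda=\omega(x)\ .
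$$
Fix $a\in\A$ and put $x_n=q\,\pi(\av_na-\omega(a))\,q$. Lance's theorem gives
$e\le q$ with $\omega(q-e)\le\epsilon$ and $\|x_ne\|\to0$. By the Cauchy--Schwarz
inequality,
$$
|\Gamma(x_n)|\le\|x_ne\|+2\|a\|\,\Gamma(q-e)^{1/2}\ .
$$
Hence $\int\limsup_n|\psi(\av_na)-\omega(a)|^2d\lambda\le4\|a\|^2\epsilon$. Let
$\epsilon\to0$, and let $a$ run through a countable dense set.
\end{proof}

Now let $\lambda$ be a $T$-invariant decomposition of $\omega$ and $\PP$ a finite
Borel partition of $\X$. As usual, $\PP^{(k)}=\bigvee_{j=0}^{k-1}T^{-j}\PP$ and
$h^{KS}_\lambda(T,\PP)=\lim_k\frac1kH_\lambda(\PP^{(k)})$. An atom $P$ of positive
measure has the mean state $\omega_P=\lambda(P)^{-1}\int_P\psi\,d\lambda$. Let
$\chi_\lambda(\PP)$ be the supremum, over channels $\beta$, of the Holevo
information of $\{\lambda(P),\omega_P\circ\beta\}_{P\in\PP}$. The
\textit{information rate} of $\lambda$ is
\begin{equation}
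I(\lambda)=\sup_\PP\ \limsup_{k\to\infty}\frac1k\,\chi_\lambda(\PP^{(k)})\ .
\end{equation}

\begin{lem}
\label{lem:Ih}
Every $T$-invariant decomposition of $\omega$ satisfies
$I(\lambda)\le h_\omega(\Theta)$.
\end{lem}

\begin{proof}
Let $y_i(\psi)$ be the atom of $\PP^{(k)}$ containing $T^{ik}\psi$. Then
$\int\delta_{\by(\psi)}\otimes\psi\,d\lambda$ is a coupling for $\Theta^k$, and its
classical part has entropy rate $k\,h^{KS}_\lambda(T,\PP)$. By
Theorem~\ref{thm:ST},
$$
k\,h_\omega(\Theta)\ge k\,h^{KS}_\lambda(T,\PP)-H_\lambda(\PP^{(k)})
+\chi_\lambda(\PP^{(k)})\ .
$$
Divide by $k$ and let $k\to\infty$.
\end{proof}

\section{Universal Semi-density Matrices}

We denote by $K$ the prefix-free Kolmogorov complexity of finite objects, so that
$\sum_x2^{-K(x)}\le1$. A matrix, or a linear map between matrix algebras, is
\textit{elementary} if its coefficients have rational real and imaginary parts.
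We use the universal semi-density matrix in the explicit form
\begin{equation}
\label{eq:mu}
\hat\mu_N=\sum_\tau2^{-K(\tau)}\,\tau\ ,
\end{equation}
where $\tau$ runs over the elementary density matrices in $M_N$
(see~\cite[Theorem 2]{Gacs}). It is positive definite and has trace at most $1$.
The two \textit{Gacs complexities} of a density matrix $\sigma\in M_N$ are
$$
\lh(\sigma)=-\log\Tr(\sigma\hat\mu_N)\ \le\
\oh(\sigma)=-\Tr(\sigma\log\hat\mu_N)\ .
$$
For $N=2^n$, the universal matrices of~\cite{Gacs,BKS} agree with~\eqref{eq:mu},
in the operator order, up to factors polynomial in $n$. Such factors change the
complexities by $O(\log n)$.

Since the logarithm is operator monotone, every invertible elementary density
matrix $\tau\in M_N$ satisfies
\begin{equation}
\label{eq:univ}
0\le\oh(\sigma)-S(\sigma)=S(\sigma\|\hat\mu_N)\le S(\sigma\|\tau)+K(\tau)\ .
\end{equation}
Thus $\oh-S$ is the Gacs complexity itself on pure states, and it assigns almost
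no cost to noise with a simple law.

\begin{defn}
\label{def:G}
Let $w=(\rho_0,\ldots,\rho_{n-1})$ be a word of density matrices in $M_d$, and let
$\delta>0$. A \textit{$\delta$-description} of $w$ consists of a density matrix
$\sigma$ in some $M_N$ and a \textit{decoder}, that is, a list
$\D=(\D_0,\ldots,\D_{n-1})$ of elementary quantum operations $M_N\to M_d$, such that
$$
\|\D_j(\sigma)-\rho_j\|_1<\delta\ ,\qquad 0\le j<n\ .
$$
The complexity of $w$ at accuracy $\delta$ is
$$
G_\delta(w)=\inf\Big(K(\D)+\oh(\sigma)-S(\sigma)\Big)\ ,
$$
the infimum being over all $\delta$-descriptions of $w$.
\end{defn}

The operations $\D_j$ are not required to be executable together, just as
observables at different times need not be measurable together. The sets
$\{w:G_\delta(w)<R\}$ are open, so $G_\delta$ is a Borel function.

\begin{defn}
The trajectory of $\psi\in\X$, seen through a channel $\gamma$, gives the words
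$w_n^\gamma(\psi)=(\psi\circ\Theta^j\circ\gamma)_{0\le j<n}$. Its \textit{upper and
lower complexity rates} are
$$
\og(\psi)=\sup_{\gamma,\delta}\ \limsup_{n\to\infty}
\frac{G_\delta(w^\gamma_n(\psi))}{n}\ ,\qquad
\ug(\psi)=\sup_{\gamma,\delta}\ \liminf_{n\to\infty}
\frac{G_\delta(w^\gamma_n(\psi))}{n}\ .
$$
\end{defn}

These definitions involve neither an invariant state nor a computable structure
on $\A$.

Classically, lower bounds on complexity come from counting programs. Here the
descriptions form a continuum, so we count the classical strings that can be
correlated with them. Call a family $(L_y)_{y\in Y}$ of Hermitian matrices in $M_d$
\textit{admissible} if
\begin{equation}
\label{eq:adm}
S(Y|Q)\le\sum_yp_y\Tr(\sigma_yL_y)
\end{equation}
for every ensemble $\{p_y,\sigma_y\}_{y\in Y}$ in $M_d$. Ensembles concentrated on
one letter show that each $L_y$ is then positive. We put $\|L\|=\max_y\|L_y\|$.

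\begin{lem}
\label{lem:adm}
For every ensemble and every $\epsilon>0$, there is an admissible family for which
the two sides of~\eqref{eq:adm}, evaluated on that ensemble, differ by at most
$\epsilon$.
\end{lem}

\begin{proof}
For $0<t<1$, set
$$
\tau_y=(1-t)p_y\sigma_y+\frac{t}{d\,|Y|}\one\ ,\qquad \tau=\sum_y\tau_y\ ,\qquad
L_y=\log\tau-\log\tau_y\ .
$$
For any ensemble $\{p'_y,\sigma'_y\}$, the right side of~\eqref{eq:adm} minus the
left side equals
$$
S\Big(\bigoplus_yp'_y\sigma'_y\,\Big\|\,\bigoplus_y\tau_y\Big)
-S(\bar\sigma'\|\tau)\ ,
$$
which is non-negative by monotonicity. For the given ensemble it is at most
$-\log(1-t)$, because $\tau_y\ge(1-t)p_y\sigma_y$ and $\Tr\tau=1$.
\end{proof}

\begin{lem}
\label{lem:count}
Fix an admissible family $L$ and $\delta>0$. For real $R,R'$, let $B_n(R,R')$ be the
set of strings $y_0\cdots y_{n-1}$ for which some word $w=(\rho_j)_{0\le j<n}$
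satisfies
$$
G_\delta(w)<R\ ,\qquad\sum_{j=0}^{n-1}\Tr(\rho_jL_{y_j})\le R'\ .
$$
\begin{enumerate}
\item One has $\#B_n(R,R')\le2^{R+R'+n\delta\|L\|}$.
\item Let $\nu$ be a probability measure on $Y^\z$ such that
$-\frac1n\log\nu(\by^{(n)})\to h$ almost everywhere. If $r+r'+\delta\|L\|<h$, then
almost every $\by$ satisfies $\by^{(n)}\notin B_n(nr,nr')$ for all large $n$.
\end{enumerate}
\end{lem}

\begin{proof}
For each string $x\in B_n(R,R')$, choose such a word and a $\delta$-description
$(\sigma_x,\D)$ of it with cost below $R$. Let $B_\D$ be the set of strings that
receive a given decoder $\D$. If it is not empty, consider the ensemble of the
$\sigma_x$ with $x$ uniform in $B_\D$. Applying~\eqref{eq:donald} with
$\tau=\hat\mu_N$ gives $\chi\le R-K(\D)$. Moreover,
\begin{align*}
S(Y_0\cdots Y_{n-1}|Q)&\le\sum_jS(Y_j|\D_jQ)\\
&\le\frac1{\#B_\D}\sum_{x\in B_\D}\sum_j\Tr\big(\D_j(\sigma_x)L_{x_j}\big)
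\le R'+n\delta\|L\|\ .
\end{align*}
The sum of $\chi$ and this conditional entropy is $\log\#B_\D$. Therefore
$$
\#B_\D\le2^{-K(\D)}\,2^{R+R'+n\delta\|L\|}\ ,
$$
and summing over $\D$ proves the first statement.

For the second, choose $h'$ with $r+r'+\delta\|L\|<h'<h$. The strings in
$B_n(nr,nr')$ of probability at most $2^{-nh'}$ have exponentially small total
probability. Almost surely, $\nu(\by^{(n)})\le2^{-nh'}$ for all large $n$. The
Borel--Cantelli lemma concludes the proof.
\end{proof}

\section{Gacs Complexity: Classical Dynamical Systems}

We first check that the new rates extend the classical ones sequence by sequence.

\begin{prop}
\label{prop:classical}
Let $\A=C(Y^\z)$ and $\Theta f=f\circ\theta$. For every $\by\in Y^\z$, the point
evaluation $\delta_\by$ satisfies
$$
\og(\delta_\by)=\limsup_{n\to\infty}\frac{K(\by^{(n)})}n\ ,\qquad
\ug(\delta_\by)=\liminf_{n\to\infty}\frac{K(\by^{(n)})}n\ .
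$$
\end{prop}

\begin{proof}
Fix $\gamma$ and $\delta$. The continuous map $\by\mapsto\delta_\by\circ\gamma$ is at
uniform distance less than $\delta$ from a function of finitely many coordinates
whose values are elementary density matrices. This yields a description with
$N=1$, whose decoder is computed from $\by^{(n)}$ and boundedly many further
symbols. Hence $G_\delta(w_n^\gamma(\delta_\by))\le K(\by^{(n)})+O(1)$.

Conversely, take $d=|Y|$ and $\gamma(a)(\by)=\langle y_0|a|y_0\rangle$, so that the
letters of $w_n^\gamma(\delta_\by)$ are $|y_j\rangle\langle y_j|$. The uniform
ensemble of the states $|y\rangle\langle y|$ has zero conditional entropy. Given
$\epsilon>0$, Lemma~\ref{lem:adm} therefore provides an admissible family with
$\langle y|L_y|y\rangle\le\epsilon$ for all $y$. Choose a rational $\delta>0$ with
$\delta\|L\|\le\epsilon$. By Lemma~\ref{lem:count}, at most $2^{R+2n\epsilon}$
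strings of length $n$ give a word with $G_\delta<R$.

These strings can be enumerated, given the integers $n$ and $R$. Indeed, by
continuity $\sigma$ may be taken elementary in Definition~\ref{def:G}. Then
$S(\sigma)$ is computable, while $K(\D)$ and $\oh(\sigma)$ are upper
semi-computable. Specifying a string by its position in the enumeration gives
$$
K(\by^{(n)})\le G_\delta(w^\gamma_n(\delta_\by))+2n\epsilon+O(\log n)\ .
$$
Since $\epsilon$ is arbitrary, both equalities follow.
\end{proof}

\section{Brudno's Relation: Quantum Dynamical Systems}

We start with an upper bound valid for every trajectory. Let $V(\psi)$ be the set of
weak limit points of the empirical measures
$\frac1n\sum_{j=0}^{n-1}\delta_{T^j\psi}$. Its elements are $T$-invariant probability
measures on $\X$.

\begin{prop}
\label{prop:upper}
For every state $\psi$, one has $\og(\psi)\le\sup_{\lambda\in V(\psi)}I(\lambda)$.
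\end{prop}

\begin{proof}
Fix $\gamma$ and $\delta$. Choose a subsequence along which
$\frac1nG_\delta(w_n^\gamma(\psi))$ tends to its upper limit and the empirical
measures tend to some $\lambda$. Covering $\X$ by small balls with null boundaries,
we find a finite partition $\PP$ whose atoms have $\lambda$-null boundaries, such that
$\|\phi\circ\gamma-\phi'\circ\gamma\|_1\le\delta/3$ whenever $\phi,\phi'$ lie in the same
atom.

Fix $k$. For a non-empty atom $P\in\PP^{(k)}$ of measure zero, let $\omega_P$ be any
element of $P$. By convexity, for all atoms $P\in\PP^{(k)}$,
$$
\|(\omega_P-\phi)\circ\Theta^j\circ\gamma\|_1\le\delta/3\ ,\qquad
\phi\in P\ ,\quad0\le j<k\ .
$$
By nuclearity, choose $\alpha:\A\to M_N$ and $\beta:M_N\to\A$ with
$\|\beta\circ\alpha\circ\Theta^j\circ\gamma-\Theta^j\circ\gamma\|<\delta/3$ for $0\le j<k$,
and put $\sigma_P=\omega_P\circ\beta$. Elementary quantum operations are dense,
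because positive definite Choi matrices are dense and trace preservation is a
rational affine condition. So we may choose an elementary operation $\D_j$ within
$\delta/3$ of the dual of $\alpha\circ\Theta^j\circ\gamma$. Then
\begin{equation}
\label{eq:block}
\|\D_j(\sigma_P)-\phi\circ\Theta^j\circ\gamma\|_1<\delta\ ,\qquad
\phi\in P\ ,\quad0\le j<k\ .
\end{equation}

Let $\bar\sigma=\sum_P\lambda(P)\sigma_P$, and take an invertible elementary density
matrix $\tau$ with $S(\bar\sigma\|\tau)\le1$. Write $P(\phi)$ for the atom of
$\PP^{(k)}$ containing $\phi$, and set $f(\phi)=S(\sigma_{P(\phi)}\|\tau)$. This
function is bounded and continuous $\lambda$-almost everywhere.
By~\eqref{eq:donald},
$$
\int f\,d\lambda\le\chi_\lambda(\PP^{(k)})+1\ .
$$

Given $n$ and $0\le a<k$, cover $[0,n)$ by the blocks $[t,t+k)$ with
$t\equiv a\pmod k$ and $-k<t<n$. Take $\sigma=\bigotimes_t\sigma_{P(T^t\psi)}$. To
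decode the letter at time $t+j$, discard all factors except the one labelled $t$
and apply $\D_j$. By~\eqref{eq:block}, this is a $\delta$-description of
$w^\gamma_n(\psi)$. Both its decoder and $\bigotimes_t\tau$ are computed from $n$, $a$
and fixed finite data. Thus~\eqref{eq:univ} bounds its cost by
$\sum_tf(T^t\psi)+O(\log n)$. Averaging over $a$ gives
$$
G_\delta(w_n^\gamma(\psi))\le\frac1k\sum_{t=0}^{n-1}f(T^t\psi)+O(\log n)\ .
$$
Along the chosen subsequence we obtain
$$
\limsup_{n\to\infty}\frac{G_\delta(w^\gamma_n(\psi))}n\le\frac1k\int f\,d\lambda
\le\frac{\chi_\lambda(\PP^{(k)})+1}k\ .
$$
Letting $k\to\infty$ bounds the left side by $I(\lambda)$.
\end{proof}

For the opposite inequality, we turn a nearly optimal coupling into a finite test
that certifies high complexity.

\begin{lem}
\label{lem:test}
Let $\omega$ be ergodic and $0\le r<h_\omega(\Theta)$. There exist an alphabet $Y$, an
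ergodic coupling $\Phi$, a channel $\gamma$, numbers $\delta,\epsilon>0$, a
self-adjoint $b\in\B$ depending on $\by$ only through $y_0$, and sets
$B_n\subseteq Y^n$, such that:
\begin{enumerate}
\item for $\nu_\Phi$-almost every $\by$, one has $\by^{(n)}\notin B_n$ for all large $n$;
\item for all $n$, $\by$ and $\psi\in\X$, if $\by^{(n)}\notin B_n$ and
$(\delta_\by\otimes\psi)(\av_nb)\le\Phi(b)+\epsilon$, then
$G_\delta(w^\gamma_n(\psi))\ge nr$.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:ST}, we can fix $Y$ and $\gamma$ so that
$F(\Phi)=h(\nu_\Phi)-S_\Phi(Y|\gamma)$ exceeds $r$ for some coupling. The couplings form
a compact convex set. On it, $h(\nu_\Phi)$ is affine and upper semicontinuous, while
$S_\Phi(Y|\gamma)$ is concave and continuous. By Bauer's maximum principle, $F$
attains its maximum at an extreme point $\Phi$.

Since $\omega$ is ergodic, the couplings form a face of the set of invariant states on
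$\B$. Hence $\Phi$ is ergodic. So is $\nu_\Phi$, because a non-trivial invariant set
would give an invariant central projection in the GNS von Neumann algebra, and
would split $\Phi$ into distinct invariant states.

Choose $\epsilon>0$ with $r+3\epsilon<F(\Phi)$. By Lemma~\ref{lem:adm}, there is an
admissible family $L$ such that $b(\by)=\gamma(L_{y_0})$ satisfies
$\Phi(b)\le S_\Phi(Y|\gamma)+\epsilon$. Choose $\delta>0$ with $\delta\|L\|\le\epsilon$, and
set $r'=\Phi(b)+\epsilon$ and $B_n=B_n(nr,nr')$. Then $r+r'+\delta\|L\|<h(\nu_\Phi)$. The
first statement follows from Lemma~\ref{lem:count} and the classical
Shannon--McMillan--Breiman theorem. The second is the definition of $B_n$, since
$$
n\,(\delta_\by\otimes\psi)(\av_nb)
=\sum_{j=0}^{n-1}\psi\big(\Theta^j(\gamma(L_{y_j}))\big)\ .
$$
\end{proof}

Different values of $r$ may require couplings that correspond to incompatible
measurements. For asymptotically abelian dynamics, the next lemma lets us use them
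one after another.

\begin{lem}
\label{lem:extend}
Assume that the dynamics is asymptotically abelian, and take the data of
Lemma~\ref{lem:test}. Define positive elements of $\B$ by
$$
c_n=\one_{\{\by^{(n)}\in B_n\}}+\epsilon^{-2}\big(\av_nb-\Phi(b)\big)^2\ .
$$
Every functional $\phi$ on $\A$ with $0\le\phi\le\omega$ has a positive extension
$\widetilde\phi$ to $\B$ such that $\widetilde\phi(c_n)\to0$.
\end{lem}

\begin{proof}
Let $(\pi,\mathbb H,\Omega)$ be the GNS representation of $\Phi$. The closure of
$\pi(\A)\Omega$ carries the GNS representation of $\omega$. Since $\phi\le\omega$, it
contains a vector $\xi$ with $\phi(a)=\langle\xi|\pi(a)\xi\rangle$ for $a\in\A$. Define
$\widetilde\phi$ on $\B$ by the same formula.

The dynamics on $\B$ is also asymptotically abelian. For an ergodic state of such a
system, the only invariant vectors in $\mathbb H$ are the multiples of
$\Omega$~\cite[Section 4.3]{BR}. By the mean ergodic theorem, $x_n\Omega\to0$ for
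$x_n=\pi(\av_nb-\Phi(b))$. The same holds for $x_n=\pi(\one_{\{\by^{(n)}\in B_n\}})$, by
the first statement of Lemma~\ref{lem:test}. In both cases $x_n$ is bounded and
$\|[x_n,\pi(b')]\|\to0$ for all $b'\in\B$. As $\Omega$ is cyclic, $x_n\to0$ strongly. In
particular $\|x_n\xi\|^2\to0$, which is the claim.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Let $\Theta$ be an automorphism of a separable, unital, nuclear $C^*$-algebra, and let
$\omega$ be an ergodic state, with CNT entropy $h_\omega(\Theta)\in[0,\infty]$.
\begin{enumerate}
\item Every state $\psi$ generic for $\omega$ satisfies $\og(\psi)\le h_\omega(\Theta)$.
In particular, for every decomposition $\lambda$ of $\omega$,
$$
\og(\psi)\le h_\omega(\Theta)\qquad\lambda\text{-a.e.}
$$
\item For every $r<h_\omega(\Theta)$, there is a pure decomposition $\lambda$ of $\omega$
such that
$$
r\le\ug(\psi)\le\og(\psi)\le h_\omega(\Theta)\qquad\lambda\text{-a.e.}
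$$
\item If the dynamics is asymptotically abelian, there is a pure decomposition
$\lambda$ of $\omega$ such that
$$
\og(\psi)=h_\omega(\Theta)\qquad\lambda\text{-a.e.}
$$
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of 1.}\quad If $\psi$ is generic for $\omega$, every element of $V(\psi)$ is
a $T$-invariant decomposition of $\omega$. Apply Proposition~\ref{prop:upper} and
Lemma~\ref{lem:Ih}. The assertion about decompositions then follows from
Lemma~\ref{lem:generic}.
\medskip

\noindent
\textbf{Proof of 2.}\quad The rates are non-negative, so we may assume $r\ge0$. Take
the data of Lemma~\ref{lem:test} and a pure decomposition of $\Phi$. Since $C(Y^\z)$ is
central in $\B$, every pure state of $\B$ has the form $\delta_\by\otimes\psi$ with $\psi$
pure. We thus obtain a random pair $(\by,\psi)$. The law of $\by$ is $\nu_\Phi$, and the
law $\lambda$ of $\psi$ is a pure decomposition of $\omega$.

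Lemma~\ref{lem:generic}, applied to $(\B,\widetilde\Theta,\Phi)$, shows that
$(\delta_\by\otimes\psi)(\av_nb)\to\Phi(b)$ almost surely. By Lemma~\ref{lem:test},
almost surely $G_\delta(w^\gamma_n(\psi))\ge nr$ for all large $n$. Hence
$\ug(\psi)\ge r$. The upper bound is statement 1.
\medskip

\noindent
\textbf{Proof of 3.}\quad If $h_\omega(\Theta)=0$, any pure decomposition will do.
Otherwise, choose numbers $0\le r_m<h_\omega(\Theta)$ with supremum $h_\omega(\Theta)$, so
that each value in the sequence occurs infinitely often. Attach to $r_m$ the data
of Lemma~\ref{lem:test}, using the same data for equal values. We write $Y_m$,
$\gamma_m$, $\delta_m$ for the alphabet, channel and accuracy, and $c_{m,n}$ for the
elements of Lemma~\ref{lem:extend}. Since $c_{m,n}$ depends only on $\by^{(n)}$, we
regard it as a function from $Y_m^n$ to the positive elements of $\A$.

We construct integers $n_1<n_2<\cdots$, finite sets $Z_m=Y_m^{n_m}$, and positive
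functionals $\phi_{z_1\cdots z_m}$ on $\A$, indexed by $z_i\in Z_i$. They will satisfy
$\phi_\emptyset=\omega$ and
\begin{equation}
\label{eq:tree}
\sum_{z_m}\phi_{z_1\cdots z_m}=\phi_{z_1\cdots z_{m-1}}\ ,\qquad
\sum_{z_1,\ldots,z_m}\phi_{z_1\cdots z_m}\big(c_{m,n_m}(z_m)\big)\le2^{-m}\ .
\end{equation}
Suppose that stage $m-1$ is complete. Its finitely many functionals sum to $\omega$,
so Lemma~\ref{lem:extend} extends each of them to $C(Y_m^\z)\otimes\A$. Choose $n_m$
larger than the previous integers, and so large that the sum of these extensions,
evaluated at $c_{m,n_m}$, is at most $2^{-m}$. Then
$$
\phi_{z_1\cdots z_m}(a)=\widetilde\phi_{z_1\cdots z_{m-1}}
\big(\one_{\{\by^{(n_m)}=z_m\}}\otimes a\big)
$$
satisfies~\eqref{eq:tree}.

Let $Z=\prod_mZ_m$. By the first relation in~\eqref{eq:tree}, the functionals define
compatible states on the algebras $C(Z_1\times\cdots\times Z_m)\otimes\A$. They therefore
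define a state on $C(Z)\otimes\A$ that restricts to $\omega$. A pure decomposition of
this state gives a random pair $(z,\psi)$, and the law $\lambda$ of $\psi$ is a pure
decomposition of $\omega$.

By the second relation in~\eqref{eq:tree}, the non-negative random variable
$\psi(c_{m,n_m}(z_m))$ has expectation at most $2^{-m}$. Almost surely, it is smaller
than $1$ for all large $m$. When it is smaller than $1$, the definition of $c_{m,n_m}$
and the Cauchy--Schwarz inequality give both hypotheses of the second statement of
Lemma~\ref{lem:test}. Consequently, almost surely,
$$
G_{\delta_m}\big(w^{\gamma_m}_{n_m}(\psi)\big)\ge n_mr_m
\qquad\text{for all large }m\ .
$$
Each triple $(r_m,\gamma_m,\delta_m)$ recurs infinitely often. Hence $\og(\psi)\ge r_m$ for
every $m$, and statement 1 gives equality with $h_\omega(\Theta)$.
\end{proof}

\begin{rem}
If $\A$ is commutative, the pure decomposition is unique and the CNT entropy is the
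Kolmogorov--Sinai entropy. Statement 2 then gives $\ug=\og=h^{KS}$ almost everywhere.
For ergodic sources, Proposition~\ref{prop:classical} identifies this with the
theorem of Brudno and White.
\qed
\end{rem}

For a $T$-ergodic decomposition, whose states need not be pure, the two rates can be
computed exactly.

\begin{prop}
\label{prop:stationary}
If $\lambda$ is a $T$-ergodic decomposition of $\omega$, then
$\ug(\psi)=\og(\psi)=I(\lambda)$ for $\lambda$-almost every $\psi$. If $\omega$ is ergodic,
the supremum of $I(\lambda)$ over these decompositions is $h_\omega(\Theta)$.
\end{prop}

\begin{proof}
By Birkhoff's theorem, $V(\psi)=\{\lambda\}$ almost everywhere, so
$\og(\psi)\le I(\lambda)$.

For the lower bound, fix $\PP$, $k$ and a channel $\beta$. Let $\chi$ be the Holevo
information of $\{\lambda(P),\omega_P\circ\beta\}_{P\in\PP^{(k)}}$, and let $P(\phi)$ be the
atom of $\PP^{(k)}$ containing $\phi$. Lemma~\ref{lem:adm} gives an admissible family
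such that $f(\phi)=\phi(\beta(L_{P(\phi)}))$ satisfies
$$
\int f\,d\lambda\le H_\lambda(\PP^{(k)})-\chi+1\ .
$$
Choose $\delta>0$ with $\delta\|L\|\le1$, and put
$$
h=k\,h^{KS}_\lambda(T,\PP)\ ,\qquad r'=\int f\,d\lambda+1\ ,\qquad
r=h-H_\lambda(\PP^{(k)})+\chi-4\ .
$$
Then $r+r'+\delta\|L\|<h$. By the Shannon--McMillan--Breiman theorem for $(T,\PP)$, the
second part of Lemma~\ref{lem:count} applies to the process
$y_i=P(T^{a+ik}\psi)$ for each $0\le a<k$.

For almost every $\psi$, the $k$ limits $\lim_m\frac1m\sum_{i<m}f(T^{a+ik}\psi)$ exist,
and their mean is $\int f\,d\lambda$. Choose $a$ for which the limit is at most
$\int f\,d\lambda$. The word $(\psi\circ\Theta^{a+ik}\circ\beta)_{0\le i<m}$ then has
$G_\delta\ge mr$ for all large $m$. Keeping only the entries $a,a+k,\ldots$ of a decoder
increases its complexity by $O(1)$ at most. Therefore $\ug(\psi)\ge r/k$. Now take the
supremum over $\beta$, the upper limit in $k$ and the supremum over $\PP$, each along a
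countable family. This gives $\ug(\psi)\ge I(\lambda)$ almost everywhere.

Finally, let $\omega$ be ergodic. The point mass at $\omega$ is a $T$-ergodic
decomposition, and Lemma~\ref{lem:Ih} bounds the supremum by $h_\omega(\Theta)$. Given
$0\le r<h_\omega(\Theta)$, disintegrate the coupling of Lemma~\ref{lem:test} as
$\Phi=\int\delta_\by\otimes\psi_\by\,d\nu_\Phi(\by)$. By uniqueness of the disintegration,
$\psi_{\theta\by}=T\psi_\by$ almost everywhere. The law $\lambda$ of $\psi_\by$ is thus a
$T$-ergodic decomposition of $\omega$. Lemmas~\ref{lem:generic} and~\ref{lem:test} give
$\ug(\psi_\by)\ge r$ almost surely, so $I(\lambda)\ge r$.
\end{proof}

\section{Brudno's Relation: Quantum Spin Chains}

Let $\A$ now be the quasi-local algebra $\bigotimes_\z M_2$, with local algebras
$M_{[i,j]}$, and let $\Theta$ be the right shift. This algebra is nuclear and the shift is
asymptotically abelian. Let $\psi^{(n)}$ be the density matrix of a state $\psi$ on
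$M_{[0,n-1]}$, and write $\rho^{(n)}=\omega^{(n)}$. The entropy density is
$s(\omega)=\lim_n\frac1nS(\rho^{(n)})$. For a $T$-invariant decomposition $\lambda$, put
$$
e(\lambda)=\inf_n\frac1n\int S(\psi^{(n)})\,d\lambda(\psi)\ .
$$
This is the entropy density that remains once $\psi$ is known. For a pure
decomposition it is the mean entanglement entropy per site.

We use the quantum Shannon--McMillan theorem~\cite{BKSS} in the following form. If
$\omega$ is ergodic and $\epsilon>0$, there are projections $t_n\in M_{[0,n-1]}$ with
$\omega(t_n)\to1$ such that, for large $n$, every minimal projection $p\le t_n$ of
$M_{[0,n-1]}$ satisfies
\begin{equation}
\label{eq:QSM}
2^{-n(s(\omega)+\epsilon)}\le\omega(p)\le2^{-n(s(\omega)-\epsilon)}\ .
\end{equation}
The next lemma replaces the assumption of semi-computability.

\begin{lem}
\label{lem:mean}
Every shift-invariant state satisfies $\frac1n\oh(\rho^{(n)})\to s(\omega)$.
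\end{lem}

\begin{proof}
The lower bound follows from~\eqref{eq:univ}. For the upper bound, fix $k$ and an
invertible elementary density matrix $\tau$ with $S(\rho^{(k)}\|\tau)\le1$.
Apply~\eqref{eq:univ} to the product of $\lfloor n/k\rfloor$ copies of $\tau$ and the
maximally mixed state on the remaining sites. This gives
$$
\oh(\rho^{(n)})\le\frac nk\big(S(\rho^{(k)})+1\big)+k+O(\log n)\ .
$$
Divide by $n$, and let first $n$ and then $k$ tend to infinity.
\end{proof}

\begin{thm}
\label{thm:chain}
Let $\omega$ be any ergodic state for the shift on the spin chain.
\begin{enumerate}
\item There are projections $p^{(n)}\in M_{[0,n-1]}$ with $\omega(p^{(n)})\to1$ and
$\frac1n\log\Tr p^{(n)}\to s(\omega)$, such that the three quantities
$$
-\frac1n\log\omega(p)\ ,\qquad\frac1n\lh(p)\ ,\qquad\frac1n\oh(p)
$$
tend to $s(\omega)$, uniformly over the minimal projections $p\le p^{(n)}$ of $M_{[0,n-1]}$.
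\item If $\lambda$ is a $T$-ergodic decomposition of $\omega$, then $\lambda$-almost every
$\psi$ satisfies $\frac1n\oh(\psi^{(n)})\to s(\omega)$ and
$$
\ug(\psi)=\og(\psi)=\lim_{n\to\infty}\frac{\oh(\psi^{(n)})-S(\psi^{(n)})}n
=s(\omega)-e(\lambda)\ .
$$
\item With the infimum taken over the $T$-ergodic decompositions of $\omega$,
$$
h_\omega(\Theta)=s(\omega)-\inf_\lambda e(\lambda)\ .
$$
Moreover, $\og$ has this value almost everywhere for some pure decomposition of $\omega$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $s=s(\omega)$ and $\kappa_n=-\log\hat\mu_{2^n}$. The maximally mixed term
in~\eqref{eq:mu} shows that $0\le\kappa_n\le n+O(\log n)$.
\medskip

\noindent
\textbf{Proof of 1.}\quad Fix $\epsilon>0$ and take $t_n$ as in~\eqref{eq:QSM}. On the
range of $t_n$, let $q_n$ be the spectral projection of $t_n\hat\mu_{2^n}t_n$ for the
eigenvalues at most $2^{-n(s-2\epsilon)}$. Since $\Tr\hat\mu_{2^n}\le1$, the rank of
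$t_n-q_n$ is at most $2^{n(s-2\epsilon)}$. By~\eqref{eq:QSM},
$\omega(t_n-q_n)\le2^{-n\epsilon}$, so $\omega(q_n)\to1$.

Every minimal $p\le q_n$ has $\oh(p)\ge\lh(p)\ge n(s-2\epsilon)$. Therefore
$$
d_n=q_n\Big(\frac{\kappa_n}n-s+2\epsilon\Big)q_n\ge0\ .
$$
Lemma~\ref{lem:mean} and the estimate
$|\omega(q_n\kappa_nq_n)-\omega(\kappa_n)|\le2\|\kappa_n\|\sqrt{1-\omega(q_n)}$ give
$\omega(d_n)\to2\epsilon$. On the range of $q_n$, let $p^{(n)}$ be the spectral projection of
$d_n$ for $[0,\sqrt\epsilon\,]$. By Markov's inequality, $\omega(p^{(n)})\ge1-3\sqrt\epsilon$
for large $n$. Every minimal $p\le p^{(n)}$ satisfies~\eqref{eq:QSM} and
$$
s-2\epsilon\le\frac1n\lh(p)\le\frac1n\oh(p)\le s+\sqrt\epsilon\ .
$$
Summing~\eqref{eq:QSM} over an orthonormal basis of the range gives
$$
\omega(p^{(n)})\,2^{n(s-\epsilon)}\le\Tr p^{(n)}\le2^{n(s+\epsilon)}\ .
$$
It remains to let $\epsilon$ tend to zero sufficiently slowly with $n$.
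\medskip

\noindent
\textbf{Proof of 2.}\quad There is a constant $c$ with
$K(\tau\otimes\tau')\le K(\tau)+K(\tau')+c$. Hence
$\hat\mu_{NN'}\ge2^{-c}\hat\mu_N\otimes\hat\mu_{N'}$, and $\oh(\psi^{(n)})+c$ is a subadditive
process over $(\X,T,\lambda)$. So is $S(\psi^{(n)})$. Since $\oh$ is affine, Kingman's
theorem and Lemma~\ref{lem:mean} give, almost everywhere,
$$
\frac1n\oh(\psi^{(n)})\to s\ ,\qquad\frac1nS(\psi^{(n)})\to e(\lambda)\ .
$$

Any channel $\gamma$ is within $\delta/2$ of a channel with values in some $M_{[-l,l]}$: it
suffices to compose it with the trace-preserving conditional expectation. The
restriction of $\psi$ to $M_{[-l,n-1+l]}$, which is $(T^{-l}\psi)^{(n+2l)}$, therefore provides a
$\delta$-description of $w_n^\gamma(\psi)$. Its decoder applies one fixed elementary operation
to the sites in $[j-l,j+l]$, and has complexity $O(\log n)$. It follows that
$\og(\psi)\le s-e(\lambda)$ almost everywhere.

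By Proposition~\ref{prop:stationary}, it remains to show that $I(\lambda)\ge s-e(\lambda)$. Fix
$m$ and $\epsilon>0$. Choose $\PP$ so that, for $\phi$ in any one atom, the matrices $\phi^{(m)}$
lie in a closed convex set on which $S$ varies by at most $\epsilon$. Let $k$ be a multiple of
$m$ and let $P\in\PP^{(k)}$ have positive measure. For every $\phi\in P$, subadditivity gives
$$
S(\omega_P^{(k)})\le\sum_{i=0}^{k/m-1}S\big((T^{im}\omega_P)^{(m)}\big)
\le\sum_{i=0}^{k/m-1}\Big(S\big((T^{im}\phi)^{(m)}\big)+\epsilon\Big)\ .
$$
Integrate over $\phi$ and take the inclusion of $M_{[0,k-1]}$ as the channel. This yields
$$
\frac1k\chi_\lambda(\PP^{(k)})\ge\frac1kS(\rho^{(k)})
-\frac1m\Big(\int S(\phi^{(m)})\,d\lambda+\epsilon\Big)\ .
$$
Let $k\to\infty$, then optimize over $\epsilon$ and $m$.
\medskip

\noindent
\textbf{Proof of 3.}\quad By statement 2 and Proposition~\ref{prop:stationary},
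$I(\lambda)=s-e(\lambda)$, and the supremum of these numbers is $h_\omega(\Theta)$. The last
assertion is statement 3 of Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Statement 1 gives the four conclusions of the main theorem of~\cite{BKS} without
faithfulness or semi-computability, and treats $\oh$ as well as $\lh$. Our projections
differ from those of~\cite{BKS}, which are spanned by vectors from an eigenbasis of
$\rho^{(n)}$. Such a choice does not work for every eigenbasis. For the tracial state, the
span of a fraction $1-\epsilon$ of the standard basis contains a unit vector whose squared
overlap with the uniform superposition is $1-\epsilon$, and this vector has
$\lh=O(\log n)$.
\qed
\end{rem}

\begin{example}
Let $\omega$ be the tracial state, and let $\psi$ be a product of independent, uniformly
distributed pure qubit states. This is a pure, $T$-ergodic decomposition with
$e(\lambda)=0$, so $\ug=\og=h_\omega(\Theta)=1$ almost everywhere. Quantum descriptions are
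needed here. With $N=1$ and $\gamma$ the inclusion of one site, a given decoder matches
the first $n$ letters with probability at most $\delta^{2n}$. Classical descriptions would
thus have rate at least $2\log(1/\delta)$ almost surely, which diverges as $\delta\to0$.

The choice of decomposition in Theorem~\ref{thm:main} also matters. Put independent,
uniformly chosen Bell states on the pairs of sites $\{j,-1-j\}$, $j\ge0$. This is another
pure decomposition of the tracial state. Each of its states satisfies $T^j\psi\to\omega$,
so $V(\psi)=\{\delta_\omega\}$ and $\og(\psi)=0$ by Proposition~\ref{prop:upper}.
\end{example}

\section{Conclusions}

For ergodic states of separable, unital, nuclear $C^*$-dynamical systems, the CNT
entropy is the supremum of the complexity rates that can be reached by almost all
trajectories in a decomposition into pure states. This extends Brudno's relation from
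the shift on a spin chain to arbitrary automorphisms, with the dynamical entropy
itself on the right-hand side. For the shift with an ergodic state, the Gacs complexity
rate of typical vectors is always the entropy density. It equals the dynamical entropy
exactly when $T$-ergodic decompositions can make $e(\lambda)$ arbitrarily small.

We proved that the supremum is attained for the upper rate when the dynamics is
asymptotically abelian. Whether it is always attained for the lower rate, or without
asymptotic abelianness, is not decided here.

\end{document}
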